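# Sparse Group Lasso on Matérn Fields: Sharp Rates and the Limits of Hierarchical Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Climate covariates are samples of continuous fields, so refining the grid makes neighboring covariates nearly collinear. We determine what this costs the *Sparse Group Lasso* (SGL). In our model, each of $n$ independent samples records a fixed number of Gaussian fields of Matérn smoothness $H$ on a regular grid in $[0,1]^d$, giving $p$ covariates. The noise is Gaussian with variance $\sigma^2$. Over $s$-sparse coefficient vectors of $\ell_1$ norm at most $R$, with $s\ge\lfloor H\rfloor+2$, the worst-case test error of optimally tuned SGL has order $\sigma^2M/n$, where
$$M=\min\Big\{s^{\frac{d}{2H+d}}\,p^{\frac{2H}{2H+d}},\ (R\sqrt n/\sigma)^{\frac{d}{H+d}}\Big\},$$
provided $C\log(2n)\le M\le n/C$. For $R=\infty$, no *tree-structured* norm fixed in advance improves this rate, even if an oracle chooses the penalty parameter. The same is true of every closed, convex, sign-invariant regularizer that is minimized only at zero. A wavelet regularizer, which is not sign-invariant, replaces $M$ by $s\log^2(ep/s)$.

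**Keywords:** Sparse Group Lasso, spatial covariates, lower bounds

## 1 Introduction

Predicting land climate from ocean measurements is a regression problem whose covariates are a few physical variables recorded at many locations. Chatterjee et al. [4] applied the sparse group lasso to this task. Working in the framework of [12], they analyzed tree-structured norms and stated a squared $\ell_2$ error bound of $O(\log p/n)$ for SGL. Optimal rates for SGL on well-conditioned designs were established later [3].

The logarithmic rate treats the restricted curvature of the loss as a constant. In a spatial problem, however, $p$ grows when the grid is refined, and the curvature then tends to zero. The experiments in [4] used a coarsened grid, and the continuous nature of the fields was left there for future work. We ask whether a better analysis, a better penalty parameter or a better hierarchy can restore a logarithmic rate on such fields.

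Earlier work on correlated designs gives partial answers. Van de Geer and Lederer [16] used entropy to prove in-sample upper bounds for the Lasso with a reduced penalty parameter. Lower bounds are known on specially constructed designs, for the Lasso [5] and for coordinate-separable regularizers [17]. Others are expressed through compatibility constants and related quantities [1, 15].

The closest lower bounds are one-dimensional and noiseless. Cai and Xu [2] showed that total variation minimization needs about $\sqrt{sp}$ Gaussian measurements, with an upper bound matching up to a logarithmic factor. Kelner et al. [8] showed that the Lasso needs $\Omega(\sqrt p)$ samples on random walk covariates, and that Haar preconditioning removes the obstruction. Both concern the $\ell_1$ norm in the analogue of our case $d=1$, $H=1/2$.

In this paper we treat Gaussian fields of Matérn type for every $d$ and $H$, with Gaussian noise and with error measured on a fresh sample. The lower bounds require $s\ge\lfloor H\rfloor+2$ and a regularizer that does not depend on the data. They hold simultaneously for all values of the penalty parameter. Our contributions are the following.

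1. We show that the worst-case test error of SGL has order $\sigma^2M/n$ when $C\log(2n)\le M\le n/C$, with no logarithmic gap (Theorems 1 and 3). The lower bound covers all tree norms whose groups have comparable sizes at each height.

2. We show that, when the coefficients are unbounded, SGL is rate optimal among all closed convex sign-invariant regularizers that are minimized only at zero (Theorem 4). With fewer than $c\,s^{d/(2H+d)}p^{2H/(2H+d)}$ samples, each of them has constant relative $\ell_2$ error on some $s$-sparse vector.

3. We show that a wavelet regularizer has test error $O(\sigma^2s\log^2(ep/s)/n)$ once $n\ge Cs\log^2(ep/s)$ (Theorem 2). Thus convexity alone does not force the polynomial loss.

The lower bounds are the main new results. The exponents in Theorem 1 are those obtained from [16, Corollaries 4.1 and 4.2] with entropy exponent $d/(2H+d)$, and Theorem 2 adapts the preconditioning idea of [8].

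Section 2 states the model and Section 3 analyzes the design. Sections 4 and 5 prove the upper and lower bounds. Section 6 returns to climate prediction, and Section 7 concludes.

## 2 Problem Statement

Fix integers $d,m\ge1$ and reals $H>0$, $L\ge1$, and put
$$\beta=H+d/2,\qquad \gamma=H/d,\qquad q=\lfloor H\rfloor+1 .$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(d,m,H,L)$ unless we say otherwise. Numbered constants keep their values.

We observe $m$ variables at each location of $\mathbb T=\{0,\frac1N,\dots,\frac{N-1}N\}^d$, so $p=mN^d$. The model is
$$y=X\theta^*+w, \tag{2.1}$$
where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, $w\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$. For an estimate $\hat\theta$ we write $\Delta=\hat\theta-\theta^*$. Its *test error* is $\|\Delta\|_\Sigma^2=\Delta^T\Sigma\Delta$, the excess mean squared error on a fresh sample.

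**Spatial Covariates:** For $u\in\mathbb R^{\mathbb T}$, let
$$\|u\|_{-\beta}^2=\int_{\mathbb R^d}\Big|\sum_{z\in\mathbb T}u_ze^{i\xi\cdot z}\Big|^2(1+|\xi|^2)^{-\beta}\,d\xi .$$
This is the variance of $\sum_z u_zx(z)$ for a Matérn field $x$ of smoothness $H$. Write $\theta^{(l)}\in\mathbb R^{\mathbb T}$ for the coefficients of variable $l$. We assume throughout that
$$L^{-1}\sum_{l=1}^m\|\theta^{(l)}\|_{-\beta}^2\le\|\theta\|_\Sigma^2\le L\sum_{l=1}^m\|\theta^{(l)}\|_{-\beta}^2\quad\text{for all }\theta. \tag{2.2}$$
The fields may therefore be nonstationary and correlated with one another.

**Regularizers:** We consider estimators
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\theta\|_2^2+\lambda f(\theta)\Big\},\qquad\lambda>0. \tag{2.3}$$
SGL takes $f$ to be
$$r(\theta)=\alpha\|\theta\|_1+(1-\alpha)\sum_{z\in\mathbb T}\|\theta_{G_z}\|_2,\qquad \alpha\in[0,1],$$
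where $G_z$ holds the $m$ variables at $z$. Note that $m^{-1/2}\|\theta\|_1\le r(\theta)\le\|\theta\|_1$.

Call a deterministic $f:\mathbb R^p\to[0,\infty]$ *admissible* if it is convex, lower semicontinuous, invariant under sign changes of individual coordinates, and zero exactly at the origin. Such an $f$ is nondecreasing in each $|\theta_i|$. Every tree-structured norm $\sum_i\alpha_i\sum_j\|\theta_{G^i_j}\|_\nu$ of [4] with $1\le\nu\le\infty$ is admissible, as is every weighted overlapping group norm. Infinite values allow us to discard a fixed set of covariates.

For $\kappa\in(0,1]$, call an admissible $f$ *$\kappa$-balanced* if
$$f\big(\kappa\|\theta\|_1\mathbf 1/p\big)\le f(\theta)\quad\text{for all }\theta. \tag{2.4}$$
We have $\|\theta_G\|_\nu\ge|G|^{1/\nu-1}\|\theta_G\|_1$, with equality for constant vectors. So a tree norm is $\kappa$-balanced whenever the group sizes at each height are within a factor $1/\kappa$ of one another. SGL is 1-balanced. By convexity, so is every permutation-invariant admissible regularizer, such as the elastic net.

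**Effective Dimensions:** For $1\le s\le p$ and $0<R\le\infty$, let $\Theta(s,R)$ be the set of vectors with at most $s$ nonzero entries and $\ell_1$ norm at most $R$. Define $M_0$, $M_1$ and $M$ by
$$M_0^{1/2+\gamma}=\sqrt s\,p^{\gamma},\qquad M_1^{1+\gamma}=R\sqrt n/\sigma,\qquad M=\min\{M_0,M_1\}. \tag{2.5}$$
This is the $M$ of the abstract, and $p^{2H/(2H+d)}\le M_0\le p$.

## 3 Analysis of the Spatial Design

We need three facts about the design: (i) some sparse vectors have very small variance, (ii) $\ell_1$ balls have small local Gaussian width, and (iii) every direction close to the noise is correlated with many covariates. When a location is used as a coordinate of $\mathbb R^p$, it refers to the first variable there.

**3.1 Separated Locations:** We begin with a local form of the classical eigenvalue bound for kernel matrices [13]. Fix a smooth $b:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $b(0)=1$. Let $0<\rho\le1$, and let $J\subseteq\mathbb T$ be $\rho$-separated in the maximum norm. Put $b_z=b((\cdot-z)/\rho)$ and $F=\sum_{z\in J}a_zb_z$.

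The functions $b_z$ have disjoint supports. Hence, for $j=0$ and $j=\lceil\beta\rceil$,
$$\int|\hat F(\xi)|^2(1+|\xi|^2)^j\,d\xi\le C\rho^{d-2j}\|a\|_2^2 .$$
Hölder's inequality extends this to $j=\beta$, where $d-2\beta=-2H$. Fourier inversion and Cauchy–Schwarz then give $|\sum_{z\in\mathbb T}u_zF(z)|\le C\rho^{-H}\|a\|_2\|u\|_{-\beta}$. Maximizing over unit vectors $a$, and regarding $b_z$ as a vector on $\mathbb T$, we obtain:

**Lemma 1** *If $J\subseteq\mathbb T$ is $\rho$-separated with $0<\rho\le1$, then for all $u\in\mathbb R^{\mathbb T}$,*
$$\sum_{z\in J}\langle u,b_z\rangle^2\le C\rho^{-2H}\|u\|_{-\beta}^2 . \tag{3.6}$$
*In particular, $\|h\|_2\le C\rho^{-H}\|h\|_\Sigma$ for $h$ supported on $J$, and $\|h\|_2\le Cp^\gamma\|h\|_\Sigma$ for all $h\in\mathbb R^p$.*

Finite differences show that this is sharp. Let $\ell$ be a positive multiple of $1/N$ with $(q+1)\ell\le1$. Define the *anchors*
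$$\mathbb A_\ell=(q+1)\ell\cdot\{0,\dots,P-1\}^d,\qquad P=\lfloor1/((q+1)\ell)\rfloor ,$$
so that $|\mathbb A_\ell|\asymp\ell^{-d}$. For an anchor $z$, let $\mu^z$ have the entry $(-1)^j\binom qj$ at $z+(j\ell,0,\dots,0)$ for $0\le j\le q$, and zeros elsewhere. These supports lie in $\mathbb T$ and are disjoint, and their union is $\ell$-separated. Since $0<H<q$,
$$\|\mu^z\|_\Sigma^2\le C\int\min\{1,\ell|\xi|\}^{2q}\,|\xi|^{-2H-d}\,d\xi\le C\ell^{2H}.$$

Let $S$ be a set of $k$ anchors. Averaging over signs gives a sum $\mu=\sum_{z\in S}\pm\mu^z$ with $\|\mu\|_\Sigma^2\le Ck\ell^{2H}$. Lemma 1 gives the reverse inequality up to a constant. With $\rho=\ell$ we have $|\langle\mu^{(1)},b_z\rangle|=1$ for $z\in S$. Thus (3.6) yields, for any $\theta$,
$$\|\theta\|_1\ge\sum_{z\in S}|\langle\theta^{(1)},b_z\rangle|\ge k-C\sqrt k\,\ell^{-H}\|\theta-\mu\|_\Sigma .$$
Choosing $c_1\le1$ small enough proves the following.

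**Lemma 2** *For every $S\subseteq\mathbb A_\ell$ with $|S|=k\ge1$ there is a vector $\mu$ with $(q+1)k$ nonzero entries such that $|\mu_z|=1$ on $S$ and*
$$\|\mu\|_1=2^qk,\qquad\|\mu\|_2\asymp\sqrt k,\qquad\|\mu\|_\Sigma\asymp\sqrt k\,\ell^H .$$
*Moreover, $\|\theta-\mu\|_\Sigma\le c_1\|\mu\|_\Sigma$ implies $\|\theta\|_1\ge k/2$.*

When $N\ge q+1$ we write $\mathbb A=\mathbb A_{1/N}$. Then $|\mathbb A|\asymp p$.

**3.2 Gaussian Widths:** For a nonempty bounded $K\subset\mathbb R^p$, let $\omega(K)=E\sup_{h\in K}\langle x,h\rangle$ with $x\sim N(0,\Sigma)$. For a seminorm $\phi$ and a real $D\ge1$, we will bound the width of
$$K(\phi,D)=\{h:\|h\|_\Sigma\le1,\ \phi(h)\le\sqrt D\}.$$

Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with more than $\beta$ continuous derivatives [6], counting the scaling functions in level 0. Let $B_j$ have one row $(2^{-j\beta}\psi(z))_{z\in\mathbb T}$ for each basis function $\psi$ of level $j$ whose support meets $[0,1]^d$. The wavelet characterization of Sobolev norms [11], applied to the measure $\sum_z u_z\delta_z$, states that
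$$\|u\|_{-\beta}^2\asymp\sum_{j\ge0}\|B_ju\|_2^2 .$$

The matrix $B_j$ has at most $C2^{jd}$ rows. Each column has at most $C$ nonzero entries, of size at most $C2^{-jH}$. If $2^j\ge N$, each row also has at most $C$ nonzero entries, so by Lemma 1,
$$\|B_ju\|_2\le C2^{-jH}\|u\|_2\le C(N2^{-j})^H\|u\|_{-\beta}.$$
The levels above $\log_2N+C$ therefore contribute at most half of the sum. Let $B$ apply the remaining levels to each of the $m$ variables. It has $O(p)$ rows, and by (2.2),
$$\|Bh\|_2\asymp\|h\|_\Sigma . \tag{3.7}$$

Put $\zeta=B(B^TB)^{-1}x$, so that $\langle x,h\rangle=\langle\zeta,Bh\rangle$. By (3.7), $\Sigma\preceq CB^TB$, and hence $\operatorname{Cov}(\zeta)\preceq CI$. It follows that $E(|\zeta_i|-\tau)_+^2\le Ce^{-c\tau^2}$ for $\tau\geq0$. Splitting each $|\zeta_i|$ at a threshold $\tau_i\ge0$, we get for $K=K(\phi,D)$,
$$\omega(K)\le\sup_{h\in K}\sum_i\tau_i|(Bh)_i|+C\Big(\sum_ie^{-c\tau_i^2}\Big)^{1/2}. \tag{3.8}$$

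We make two choices of thresholds. First let $j_0=\lfloor d^{-1}\log_2D\rfloor$, and on level $j$ choose $\tau_i$ so that $e^{-c\tau_i^2}=4^{-d(j-j_0)_+}$. The last term of (3.8) is then at most $C\sqrt D$, and
$$\sum_i\tau_i|(Bh)_i|\le C\|h\|_1\sum_{j>j_0}\sqrt{j-j_0}\;2^{-jH}\le CD^{-\gamma}r(h).$$
Second, let $\Lambda=\log(ep/s)$ and choose every $\tau_i$ so that $e^{-c\tau_i^2}=e^{-\Lambda}$. The last term is at most $C\sqrt s$, and the first sum is at most $C\sqrt\Lambda\|Bh\|_1$. This gives:

**Lemma 3** *We have $\omega(K(\phi,D))\le C\sqrt D$ in both of the following cases:*

*(i) $D\ge1$ and $\phi=D^{-\gamma}r$, for any $\alpha\in[0,1]$;*

*(ii) $D=s\Lambda^2$ and $\phi(h)=\sqrt\Lambda\,\|Bh\|_1$.*

**3.3 Correlations with the Covariates:** We use the Chevet–Gordon inequality [7, 9] in the following form. Let $Z$ be a standard Gaussian matrix, $U$ a nonempty set of unit vectors, and $U'$ a nonempty set of vectors of length at most $t$. Let $\omega_0$ denote the standard Gaussian width. With probability at least $1-2e^{-u^2/2}$,
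$$\Big|\sup_{h\in U'}\langle v,Zh\rangle-\omega_0(U')\Big|\le t\,(\omega_0(U)+u)\quad\text{for all }v\in U. \tag{3.9}$$
Indeed, for unit $v,v'$ we have $\|v\otimes h-v'\otimes h'\|_2^2=\|h-h'\|_2^2+\|v-v'\|_2^2\langle h,h'\rangle$. The Gordon and Sudakov–Fernique theorems therefore compare $\langle v,Zh\rangle$ with $\langle g,h\rangle+t\langle g',v\rangle$, for independent standard Gaussian vectors $g,g'$. Concentration of $t$-Lipschitz functions of $Z$ gives (3.9).

Put $\bar w=w/\|w\|_2$ and $c_0=2^{-d-3}$, and define
$$\mathcal E_D=\{v\in\mathbb R^n:\|v\|_2=1,\ \|v-\bar w\|_2\le c_0\sqrt{D/n}\},\qquad \Phi_K(v)=\sup_{h\in K}\langle v,Xh\rangle .$$
The cap $\mathcal E_D$ has width at most $c_0\sqrt D$. It is the whole sphere when $n\le c_0^2D/4$.

Condition on $w$ and apply (3.9) to $Z=X\Sigma^{-1/2}$. For each fixed nonempty $K\subseteq\{h:\|h\|_\Sigma\le t\}$, with probability at least $1-2e^{-c_0^2D/2}$,
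$$|\Phi_K(v)-\omega(K)|\le2c_0t\sqrt D\quad\text{for all }v\in\mathcal E_D. \tag{3.10}$$
Every nonzero $h$, divided by $\|h\|_\Sigma+\phi(h)/\sqrt D$, lies in $K(\phi,D)$. So (3.10) and Lemma 3 give the upper bound in Lemma 4(a) below.

For a lower bound, let $1\le D\le|\mathbb A|=P^d$, and put $g=\lfloor D^{1/d}\rfloor$ and $g_1=\lfloor P/g\rfloor$. Take the first $gg_1$ anchors along each axis and split the resulting cube into residue classes modulo $g_1$. This gives disjoint subgrids $I$, each with $g^d$ points and each $1/(4g)$-separated. Together they cover at least $2^{-d}|\mathbb A|$ anchors.

Let $\epsilon\le1/2$, and let $J\subseteq I$ have $|J|\ge(1-\epsilon)g^d$. Let $K_J$ be the set of $h$ supported on $J$ with $\|h\|_\Sigma\le1$. Its width is the mean of a $\chi_{|J|}$ variable, so
$$\omega(K_J)\ge\sqrt{|J|/2}\ge4c_0\sqrt D .$$
If (3.10) holds for $K_J$, then Lemma 1 gives, for every $v\in\mathcal E_D$,
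$$2c_0\sqrt D\le\Phi_{K_J}(v)\le CD^\gamma\|X_J^Tv\|_2 .$$
As $|J|\le D$, some column $i\in J$ has $|X_i^Tv|\ge cD^{-\gamma}$.

Call $I$ *good* if (3.10) holds for all these subsets $J$. On a good subgrid, every $v\in\mathcal E_D$ has more than $\epsilon g^d$ such columns, since otherwise the remaining columns would form one of the sets $J$.

The number of sets $J$ is at most $(e/\epsilon)^{\epsilon D}\le e^{c_0^2D/4}$ for a small constant $\epsilon$. Each subgrid is therefore good with probability at least $1-2e^{-c_0^2D/4}$. By Markov's inequality, at least half are good with probability at least $1-4e^{-c_0^2D/4}$. We have shown, for constants $C_2$ and $\delta>0$:

**Lemma 4** *Each of the following holds with probability at least $1-Ce^{-cD}$.*

*(a) For a fixed pair $(\phi,D)$ as in Lemma 3, all $v\in\mathcal E_D$ and $h\in\mathbb R^p$ satisfy*
$$\langle v,Xh\rangle\le C_2\big(\sqrt D\,\|h\|_\Sigma+\phi(h)\big).$$

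*(b) If $N\ge q+1$ and $1\le D\le|\mathbb A|$, then every $v\in\mathcal E_D$ has $|X_i^Tv|\ge cD^{-\gamma}$ for at least $\delta p$ indices $i\in\mathbb A$.*

## 4 Consistency of Sparse Group Lasso

**4.1 A General Bound:** Let $(\phi,D)$ be as in Lemma 3, let $n\ge CD$, and put $\varepsilon=\sigma\sqrt{D/n}$. Suppose that
$$\phi(\theta^*)-\phi(\theta^*+h)+\phi(h)\le C\sqrt D\,(\|h\|_\Sigma+\varepsilon)\quad\text{for all }h. \tag{4.11}$$
Take $\lambda f=4C_2\sigma n^{-1/2}\phi$ in (2.3). Comparing the objective at $\hat\theta$ and $\theta^*$ gives
$$\frac{\|X\Delta\|_2^2}{2n}\le\frac{\langle w,X\Delta\rangle}n+\frac{4C_2\sigma}{\sqrt n}\big(\phi(\theta^*)-\phi(\hat\theta)\big).$$
With probability at least $1-Ce^{-cD}$, Lemma 4(a) holds at $v=\bar w$ and $\|w\|_2\le2\sigma\sqrt n$. Then (4.11) yields
$$\frac{\|X\Delta\|_2^2}{2n}+\frac{2C_2\sigma}{\sqrt n}\phi(\Delta)\le C\varepsilon\,(\|\Delta\|_\Sigma+\varepsilon). \tag{4.12}$$

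Suppose $\|\Delta\|_\Sigma\ge\varepsilon$. By (4.12), $\Delta/\|\Delta\|_\Sigma$ lies in the fixed set $K'=\{h:\|h\|_\Sigma=1,\ \phi(h)\le C\sqrt D\}$, which has width at most $C\sqrt D$ by Lemma 3. Apply (3.9) to $Z^T$, with $U=\Sigma^{1/2}K'$, with $U'$ the unit ball of $\mathbb R^n$, and with $u=\sqrt D$. With probability at least $1-2e^{-D/2}$,
$$\inf_{h\in K'}\|Xh\|_2\ge\sqrt{n/2}-C\sqrt D\ge\sqrt n/2 .$$
Substituting this in (4.12), we conclude that in either case
$$\|\Delta\|_\Sigma^2\le C\sigma^2D/n. \tag{4.13}$$

**4.2 Analysis of Sparse Group Lasso:** Let $S$ be the union of the groups that meet the support of $\theta^*\in\Theta(s,R)$. The triangle inequality and the additivity of $r$ over groups give
$$r(\theta^*)-r(\theta^*+h)+r(h)\le2\min\{r(h_S),\,r(\theta^*)\}.$$
By Lemma 1 and (2.5),
$$r(h_S)\le\sqrt{ms}\,\|h\|_2\le CM_0^{1/2+\gamma}\|h\|_\Sigma,\qquad r(\theta^*)\le R=\sigma M_1^{1+\gamma}/\sqrt n .$$
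Use the first bound if $M=M_0$ and the second if $M=M_1$. In both cases (4.11) holds with $D=M$ and $\phi=M^{-\gamma}r$, and (4.13) gives:

**Theorem 1** *Assume (2.1) and (2.2). Let $\theta^*\in\Theta(s,R)$, $\alpha\in[0,1]$ and $1\le M\le n/C$. With probability at least $1-Ce^{-cM}$, every SGL estimate with $\lambda=4C_2\sigma M^{-\gamma}/\sqrt n$ satisfies*
$$\|\hat\theta-\theta^*\|_\Sigma^2\le C\sigma^2M/n .$$

**4.3 A Wavelet Regularizer:** If $\theta^*$ is $s$-sparse, level $j$ of $B\theta^*$ has at most $C\min\{2^{jd},s\}$ nonzero entries. Summing over the levels gives at most $Cs\Lambda$. By (3.7),
$$\|B\theta^*\|_1-\|B(\theta^*+h)\|_1+\|Bh\|_1\le C\sqrt{s\Lambda}\,\|h\|_\Sigma .$$
This is (4.11) for case (ii) of Lemma 3, so we obtain:

**Theorem 2** *Assume (2.1) and (2.2). Let $\theta^*\in\Theta(s,\infty)$, $\Lambda=\log(ep/s)$ and $n\ge Cs\Lambda^2$. Take $f(\theta)=\|B\theta\|_1$ and $\lambda=4C_2\sigma\sqrt{\Lambda/n}$. With probability at least $1-Ce^{-cs\Lambda^2}$, every solution of (2.3) satisfies*
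$$\|\hat\theta-\theta^*\|_\Sigma^2\le C\sigma^2s\Lambda^2/n .$$

## 5 Lower Bounds for Hierarchical Norms

The argument has two steps. We first show that a small test error forces the residual to point almost along the noise. By Lemma 4(b), the residual is then correlated with many covariates. We next show that a sign-invariant regularizer weak enough to fit the vectors of Lemma 2 cannot leave those correlations unfitted.

**5.1 Optimality Conditions:** Let $f$ be admissible, let $\hat\theta$ solve (2.3), and let $\hat w=y-X\hat\theta=w-X\Delta$ be the residual. If $\hat\theta\ne0$, then $\hat w\ne0$. Otherwise, replacing $\hat\theta$ by $(1-\epsilon)\hat\theta$ would add $O(\epsilon^2)$ to the loss and remove at least $\epsilon\lambda f(\hat\theta)>0$ from the penalty.

When $\hat w\ne0$, put $\hat v=\hat w/\|\hat w\|_2$. If $f(\theta)\le f(\hat\theta)$, the loss cannot decrease along the segment from $\hat\theta$ to $\theta$. Hence
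$$\langle\hat v,X\theta\rangle\le\langle\hat v,X\hat\theta\rangle\quad\text{whenever }f(\theta)\le f(\hat\theta). \tag{5.14}$$
Since we may choose the signs of $\theta$ freely,
$$\sum_ia_i|X_i^T\hat v|\le\langle\hat v,X\hat\theta\rangle\quad\text{whenever }a\ge0\text{ and }f(a)\le f(\hat\theta). \tag{5.15}$$
We also record that
$$\langle\hat v,X\Delta\rangle=\langle\hat v,w\rangle-\|\hat w\|_2<\|w\|_2 . \tag{5.16}$$

**5.2 Direction of the Residual:** Gordon's inequality is a standard tool for regularized least squares at a fixed $\lambda$ [14]. We need a statement along the entire regularization path, including fits that nearly interpolate the data. We obtain it by bracketing the level sets of $f$.

Fix $\theta^*$ and $D\ge1$, and put $t=c_3\sigma\sqrt{D/n}$ with $c_3=c_0^2/32$. We will show that $\|\Delta\|_\Sigma\le t$ implies $\hat v\in\mathcal E_D$. We may assume $n>c_0^2D/4$, since otherwise the cap is the whole sphere.

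Consider the nonempty members of the nested family of compact sets
$$K_\tau=\{h:\|h\|_\Sigma\le t,\ f(\theta^*+h)\le\tau\},\qquad 0\le\tau<\infty .$$
Let $j_*=\lceil2\sigma\sqrt n/t+8\sqrt n\rceil\le Cn$. Assign $K_\tau$ to class $j=\min\{j_*,\lfloor\omega(K_\tau)/t\rfloor\}$. Since $0\le\omega(K_\tau)\le t\sqrt p$, at most $C\min\{n,p\}$ classes occur.

Let $K_j^-$ and $K_j^+$ be the intersection and the union of class $j$. By compactness, both are nonempty and their support functions are monotone limits of support functions from the class. Thus $\omega(K_j^-)\ge jt$, and $\omega(K_j^+)\le(j+1)t$ when $j<j_*$.

Apply (3.10) to each $K_j^\pm$ with $4^iD$ in place of $D$, for every integer $i\ge1$. Require also that $\sigma\sqrt n/2\le\|w\|_2\le2\sigma\sqrt n$. All these events hold with probability at least $1-C\min\{n,p\}e^{-cD}$.

On these events, suppose that some solution has $\|\Delta\|_\Sigma\le t$, $\hat w\ne0$ and $\hat v\notin\mathcal E_D$. Choose $i\ge1$ with
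$$2^{i-1}c_0\sqrt{D/n}<\|\hat v-\bar w\|_2\le2^ic_0\sqrt{D/n}.$$
Since $\|\hat v-\bar w\|_2\le2$, we have $2^ic_0\sqrt D<4\sqrt n$. Let $K=K_{f(\hat\theta)}$, and let $j$ be its class. Then $\Delta\in K$, and (5.14) gives $\Phi_K(\hat v)=\langle\hat v,X\Delta\rangle$.

If $j=j_*$, then $\Phi_K(\hat v)\ge j_*t-8t\sqrt n\ge\|w\|_2$. This contradicts (5.16).

If $j<j_*$, we use
$$\langle\hat v,w\rangle-\Phi_K(\hat v)=\|\hat w\|_2\ge\langle\bar w,\hat w\rangle\ge\|w\|_2-\Phi_K(\bar w).$$
Rearranging and applying the brackets gives
$$\tfrac12\|w\|_2\,\|\hat v-\bar w\|_2^2\le\Phi_{K_j^+}(\bar w)-\Phi_{K_j^-}(\hat v)\le t+4c_02^it\sqrt D\le2^{i+1}t\sqrt D .$$
The left side exceeds $4^ic_0^2\sigma D/(16\sqrt n)$, while the right side equals $2^ic_0^2\sigma D/(16\sqrt n)$. This is again a contradiction, and we have proved:

**Lemma 5** *Fix an admissible $f$, a vector $\theta^*$ and $D\ge1$. With probability at least $1-C\min\{n,p\}e^{-cD}$, the following holds for all $\lambda>0$. Every solution of (2.3) with $\hat w\ne0$ and $\|\Delta\|_\Sigma\le c_3\sigma\sqrt{D/n}$ has $\hat v\in\mathcal E_D$.*

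**5.3 Analysis for Balanced Regularizers:** Let $f$ be $\kappa$-balanced and let $s\ge q+1$. In this subsection constants may also depend on $\kappa$. Put $D=\eta M$ and $t=c_3\sigma\sqrt{D/n}$, where the small constant $\eta$ is chosen last. We may assume that $M$, and hence $p$, exceeds any given constant, since otherwise the probability bound we seek is trivial. In particular $1\le D\le|\mathbb A|$.

*Choice of the signal.* Let $s'=\min\{s,M\}$ and define $\ell_0$ by $\sqrt{s'}\,\ell_0^{-H}=M^{1/2+\gamma}$. By (2.5), $M\le\ell_0^{-d}\le p$. Rounding $\ell_0$ up to a multiple $\ell$ of $1/N$ therefore gives $\ell\asymp\ell_0$, $(q+1)\ell\le1$ and $|\mathbb A_\ell|\ge cM$. Choose an integer $k\asymp s'$ with $1\le k\le\min\{s/(q+1),|\mathbb A_\ell|\}$. Then
$$\sqrt k\,\ell^{-H}\asymp M^{1/2+\gamma}. \tag{5.17}$$
Take $\mu$ from Lemma 2 for any $k$ anchors. Let $\theta^*=A\mu$, with $A>0$ chosen so that $c_1\|\theta^*\|_\Sigma=t$. Then
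$$\|\theta^*\|_1=2^qkA\le Ct\sqrt k\,\ell^{-H}\le C\sqrt\eta\,\sigma M^{1+\gamma}/\sqrt n\le C\sqrt\eta\,R .$$
For small $\eta$, this shows that $\theta^*\in\Theta(s,R)$.

*Consequences of a small error.* Suppose that some solution has $\|\Delta\|_\Sigma\le t$. Lemma 2 gives $\|\hat\theta\|_1\ge kA/2$, and $\|\hat\theta\|_\Sigma\le2\|\theta^*\|_\Sigma\le CA\sqrt k\,\ell^H$. So $\hat\theta\ne0$, and by (5.17),
$$\|\hat\theta\|_1\ge cM^{1/2+\gamma}\|\hat\theta\|_\Sigma . \tag{5.18}$$

On the event of Lemma 5 we have $\hat v\in\mathcal E_D\subseteq\mathcal E_{QD}$ for any constant $Q\ge1$. By (2.4), we may take $a=\kappa\|\hat\theta\|_1\mathbf 1/p$ in (5.15). Bound its left side by Lemma 4(b), and its right side by Lemma 4(a) with parameter $QD$ and $\alpha=1$. This gives
$$cD^{-\gamma}\|\hat\theta\|_1\le C_2\big(\sqrt{QD}\,\|\hat\theta\|_\Sigma+(QD)^{-\gamma}\|\hat\theta\|_1\big).$$
Choose $Q$, independently of $\eta$, so that the last term is at most half of the left side. Then
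$$\|\hat\theta\|_1\le C(\eta M)^{1/2+\gamma}\|\hat\theta\|_\Sigma .$$
For small $\eta$ this contradicts (5.18). Every solution therefore has $\|\Delta\|_\Sigma>t$, which is our first main result:

**Theorem 3** *Assume (2.1) and (2.2). Let $\lfloor H\rfloor+2\le s\le p$, $0<R\le\infty$ and $\kappa\in(0,1]$. There is a $\theta^*\in\Theta(s,R)$ with the following property. For each $\kappa$-balanced $f$, with probability at least $1-C\min\{n,p\}e^{-cM}$, all solutions of (2.3) for all $\lambda>0$ satisfy*
$$\|\hat\theta-\theta^*\|_\Sigma^2\ge c\,\sigma^2M/n .$$
*The constants depend only on $(d,m,H,L,\kappa)$.*

The same signal works for all these regularizers. Selecting among finitely many of them, as in a cross-validated grid search over $\alpha$, only multiplies the failure probability by their number.

**5.4 Analysis for Arbitrary Regularizers:** An unbalanced hierarchy may favor some locations heavily. We therefore place the signal where the regularizer charges the most.

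**5.4.1 The Most Expensive Support:** The next argument uses the logarithmic maximization behind Lozanovskii's factorization theorem [10]. Fix $\Gamma>0$ and $1\le k\le|\mathbb A|$. For each $S\subseteq\mathbb A$ of size $k$, let $a^S$ minimize $f$ over the nonnegative vectors that are supported on $S$ and have sum $\Gamma$. By monotonicity, $f(\theta)\ge f(a^S)$ whenever $\|\theta_S\|_1\ge\Gamma$.

Let $S^*$ maximize $f(a^S)$. If the maximum is infinite, Lemma 6 below is vacuous. Otherwise put $a_0=\Gamma/(2|\mathbb A|)$, and let $a$ maximize $\sum_{i\in\mathbb A}\log(a_0+a_i)$ over the convex hull of the vectors $a^S$. Convexity gives $f(a)\le f(a^{S^*})$. The first-order condition gives, for every $S$,
$$\sum_{i\in\mathbb A}\frac{a_i^S}{a_0+a_i}\le\sum_{i\in\mathbb A}\frac{a_i}{a_0+a_i}<|\mathbb A| .$$
If $k$ anchors had $a_i<a_0$, taking them as $S$ would make the left side exceed $\Gamma/(2a_0)=|\mathbb A|$. Hence:

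**Lemma 6** *Let $f$ be admissible, $\Gamma>0$ and $1\le k\le|\mathbb A|$. There is a set $S^*$ of $k$ anchors with the following property. If $f(\theta)<\infty$ and $\|\theta_{S^*}\|_1\ge\Gamma$, then $f(a)\le f(\theta)$ for some $a\ge0$ that has $a_i\ge\Gamma/(2p)$ at all but fewer than $k$ anchors.*

**5.4.2 Main Result:** Let $f$ be admissible, $s\ge q+1$ and $V\ge\sigma(1+\sqrt{n/M_0})$. Put $D=\eta M_0$ for a small constant $\eta$. As before, we may assume that $M_0$ is large and that $1\le D\le|\mathbb A|$. Let
$$k=\min\{\lfloor s/(q+1)\rfloor,\ \lfloor\delta p/2\rfloor\}\asymp s .$$

By Lemma 2 with $\ell=1/N$, we can fix $A\asymp Vp^\gamma/\sqrt k$ so that $V\le\|A\mu\|_\Sigma\le CV$ for every choice of $k$ anchors. Apply Lemma 6 with
$$\Gamma=kA/2\ge cVM_0^{1/2+\gamma}.$$
Let $\theta^*=A\mu$, where $\mu$ is the vector of Lemma 2 for $S^*$.

With probability at least $1-Ce^{-cD}$, three events hold together: the event of Lemma 4(b), the bound (3.10) for $K=\{\theta^*\}$, and $\|w\|_2\le\sigma(\sqrt n+\sqrt D)$. We claim that then no solution satisfies both
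$$\|\hat\theta_{S^*}\|_1\ge\Gamma\quad\text{and}\quad\hat v\in\mathcal E_D. \tag{5.19}$$

Suppose that one does, and take $a$ from Lemma 6. At least $\delta p-k\ge\delta p/2$ anchors have both $a_i\ge\Gamma/(2p)$ and $|X_i^T\hat v|\ge cD^{-\gamma}$. By (5.15),
$$\langle\hat v,X\hat\theta\rangle\ge c\,\Gamma D^{-\gamma}\ge c\,\eta^{-\gamma}V\sqrt{M_0}.$$
On the other hand, (3.10) and (5.16) give
$$\langle\hat v,X\hat\theta\rangle=\langle\hat v,X\theta^*\rangle+\langle\hat v,X\Delta\rangle\le\sqrt D\,\|\theta^*\|_\Sigma+\|w\|_2\le CV\sqrt{M_0}.$$
These are incompatible for small $\eta$, which proves the claim.

If the first condition of (5.19) fails, then $\|\Delta_{S^*}\|_1>kA/2$. By Lemmas 1 and 2,
$$\|\Delta\|_2\ge\sqrt k\,A/2\ge c\|\theta^*\|_2,\qquad\|\Delta\|_\Sigma\ge cp^{-\gamma}\|\Delta\|_2\ge cV. \tag{5.20}$$

Put $c_4=c_0^2\eta/4$. When $n\le c_4M_0$, the cap $\mathcal E_D$ is the whole sphere, so (5.20) holds for every solution.

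When $n>c_4M_0$, there are two cases. If (5.20) holds, then $\|\Delta\|_\Sigma\ge c\sigma\ge c'\sigma\sqrt{M_0/n}$. Otherwise $\hat\theta\ne0$ and $\hat v\notin\mathcal E_D$, so $\|\Delta\|_\Sigma>c_3\sigma\sqrt{D/n}$ on the event of Lemma 5. The factor $\min\{n,p\}$ in that lemma is absorbed in the exponential, because $M_0\ge p^{2H/(2H+d)}$. We have proved:

**Theorem 4** *Assume (2.1) and (2.2). Let $f$ be admissible, $\lfloor H\rfloor+2\le s\le p$ and $V\ge\sigma(1+\sqrt{n/M_0})$. There is an $s$-sparse $\theta^*$ with $V\le\|\theta^*\|_\Sigma\le CV$ such that, with probability at least $1-Ce^{-cM_0}$, all solutions of (2.3) for all $\lambda>0$ satisfy the following.*

*(a) If $n\le c_4M_0$, then $\|\hat\theta-\theta^*\|_2\ge c\|\theta^*\|_2$ and $\|\hat\theta-\theta^*\|_\Sigma\ge c\|\theta^*\|_\Sigma$.*

*(b) If $n>c_4M_0$, then*
$$\|\hat\theta-\theta^*\|_\Sigma^2\ \ge\ c\,\frac{\sigma^2}{n}\,s^{\frac d{2H+d}}\,p^{\frac{2H}{2H+d}} .$$

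## 6 Implications for Climate Prediction

The application in [4] has six variables on a two-dimensional grid. Table 1 specializes our rates to $d=2$. On sufficiently fine grids with exponential covariance, two nonzero coefficients of bounded size already force SGL to the rate $n^{-3/5}$.

Table 1: Worst-case test error of optimally tuned SGL for $d=2$. For fixed $R$ and $\sigma$, and $C\log(2n)\le M\le n/C$, its order is the smaller of the last two columns.

| Smoothness | Sparsity | Coarse grids | Fine grids |
|---|---|---|---|
| $H=1/2$ (exponential) | $s\ge2$ | $s^{2/3}p^{1/3}/n$ | $n^{-3/5}$ |
| $H=1$ | $s\ge3$ | $s^{1/2}p^{1/2}/n$ | $n^{-2/3}$ |
| $H=3/2$ | $s\ge3$ | $s^{2/5}p^{3/5}/n$ | $n^{-5/7}$ |

These results are compatible with guarantees that assume constant curvature. By Lemmas 1 and 2, the smallest eigenvalue of $\Sigma$ has order $p^{-2H/d}$, and this order is attained on sparse vectors.

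Theorem 4(a) shows that no change of tree, weights or exponent $\nu$ avoids the problem. When $n\le c_4M_0$, there is no high-probability $\ell_2$ bound that is uniform over $s$-sparse vectors, since $V$ can be arbitrarily large. When $n\ge CM_0$, Theorem 1 and Lemma 1 give such a bound for SGL.

The difficult signals have a simple meaning. For $H<1$ they are differences between nearby locations, such as a discretized pressure gradient. A sign-invariant regularizer charges as much for such a difference as for the corresponding sum, although the difference has far smaller variance. The wavelet regularizer distinguishes between the two.

## 7 Conclusion

We have determined the worst-case test error of SGL on gridded Gaussian fields of Matérn type, up to constants, for $s\ge\lfloor H\rfloor+2$ and $C\log(2n)\le M\le n/C$. For unbounded coefficients the rate is polynomial in $p$ and is optimal among all admissible regularizers. For bounded coefficients it saturates on fine grids and is optimal among balanced regularizers.

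We have not shown that the saturated rate is also a lower bound for unbalanced regularizers, and our bounds do not cover weights learned from the data. The results are worst-case statements for independent samples on a flat grid, so they make no numerical claim about the experiments in [4]. Extending them to the sphere and to temporally dependent samples remains open.
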